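\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{Optimal Speed of Average Consensus with Interference and Faulty Nodes in Random TDMA Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many time slots an interference-limited network needs to compute an average when some of its nodes are faulty. The $n$ nodes are placed uniformly at random on a torus of dimension $d\ge2$, the path-loss exponent exceeds $d$, and the TDMA schedule is fixed in advance. Up to $f$ nodes, chosen with knowledge of the schedule, keep to their slots but send arbitrary data. The measurements lie in $[0,1]$ and the estimates must have mean absolute error at most $\epsilon$, where $\epsilon$ lies between $2(f+1)/n$ and a small constant. Optimizing over all topologies, schedules and update rules, we show that
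\[
\Theta\left(\log n+f^{1/d}\log(1/\epsilon)+f^{d}/(\epsilon n)^{d-1}\right)
\]
slots are necessary and sufficient with uniform power. Power control replaces $\log(1/\epsilon)$ by $\log^{1-1/d}(1/\epsilon)$, and no other placement of the nodes improves on the resulting order. For example, at fixed accuracy and for $\log^2n\le f\le n^{2/3}$, a two-dimensional network needs only $\Theta(\sqrt f)$ slots, and every protocol that is this fast uses the intermediate communication range $\Theta(1/\sqrt f)$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Connectivity in a wireless network is paid for in time, because links that interfere cannot be formed in the same slot. Vanka, Haenggi and Gupta~\cite{VHG} computed this cost for the average consensus algorithm. With $n$ random nodes in $d$ dimensions and communication range $r$, the algorithm reaches polynomial accuracy in $\Theta(nr^{d-2}\log n)$ slots. A longer range thus gains nothing in two dimensions and is harmful in three. Other costs of averaging over a shared medium are studied in~\cite{FF,Nokleby}. A single aggregation tree, by contrast, finishes in $\mathcal O(\log n)$ slots~\cite{HM}, but one faulty node near its root can ruin the result. Robustness is a principal reason to pay for a richer topology. The design problem behind~\cite{VHG} is therefore to find the fastest topology and algorithm that provide a given amount of robustness.

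Without interference, the connectivity needed for robustness is well understood. The standard conditions for tolerating $f$ malicious nodes require every node to hear from at least $2f+1$ others~\cite{Dolev,SH,LeBlanc}. Forming such a topology even once takes $\Omega(f)$ slots. Koo~\cite{Koo} and Bhandari and Vaidya~\cite{BV} studied when reliable broadcast is possible in radio networks whose faulty nodes lie but respect a TDMA schedule. We use the same type of fault. In the physical interference model, the crash-tolerant protocol of~\cite{wChain} has a worst-case time bound that is linear in $f$, with additional logarithmic factors. For wired networks, Dwork, Peleg, Pippenger and Upfal~\cite{DPPU} showed that bounded degree suffices if a few correct nodes may be given up. Their topologies take no account of the interference caused by long links. We know of no matching bounds on the time needed for fault-tolerant averaging under interference.

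An informal example shows the effects at work. Suppose that one value must cross the unit square along $2f+1$ node-disjoint routes. Direct links can be formed only a few at a time, so they need about $f$ slots. With hops of length $r$, about $1/r$ routes can run side by side, and further routes can follow in a pipeline. The time is then about $fr+1/r$, which is of order $\sqrt f$ at $r=1/\sqrt f$. This choice uses about $f/r$ distinct relays, so it is available only if the network is large enough. In averaging, the same trade-off arises at every length scale, and the scales compete for one channel.

\subsection{Main Contributions}

We consider random placements in dimension $d\ge2$, with path-loss exponent $\alpha>d$. The schedule does not depend on the measurements. Any $f$ nodes may send false data in their own slots, but they do not jam. For mean absolute error $\epsilon$, with $2(f+1)/n\le\epsilon\le\epsilon_0$ and $\epsilon_0$ a small constant, we find the following.
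\begin{itemize}
\item With uniform power, as in~\cite{VHG}, the fastest protocol takes
\[
\Theta\left(\log n+f^{1/d}\log\frac1\epsilon+\frac{f^d}{(\epsilon n)^{d-1}}\right)
\]
slots (Theorem~\ref{thm:uniform}).
\item With power control, it takes
\[
\Theta\left(\log n+f^{1/d}\log^{1-1/d}\frac1\epsilon+\frac{f^d}{(\epsilon n)^{d-1}}\right)
\]
slots. Here the lower bound holds for every placement (Theorem~\ref{thm:power}).
\item For fixed $\epsilon$ and $\log^dn\le f\le n^{d/(d+1)}$, every order-optimal protocol uses the range $\Theta(f^{-1/d})$ (Corollary~\ref{cor:range}).
\item If every correct node must be accurate, the time increases by an additive term of order $f$ (Corollary~\ref{cor:every}).
\end{itemize}
The lower bounds allow arbitrary update rules and packets of unlimited size, and they use only faulty nodes that send blank packets. The matching protocols send one number per packet and tolerate arbitrary lies.

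Several of our tools have precedents. The packing estimates are in the spirit of~\cite{GK}, and the bound $f^d/(\epsilon n)^{d-1}$ adapts the sphere separators of~\cite{MTTV,HP}. Cuts in scheduled networks were studied in~\cite{Berman}. Majority voting over expanders comes from~\cite{Pippenger,DPPU}, and hierarchies of committees appear in~\cite{KSSV}. Length-dependent powers were used to run links of different lengths together in~\cite{MW,HT}, and delay sequences come from packet routing~\cite{Upfal}. The two middle terms above rest on further arguments: a cut that moves during the computation, a length--area estimate for uniform power, and a pipeline of node-disjoint trees that uses all scales at once.

Section~\ref{sec:defs} collects notation and standard facts, and Section~\ref{sec:model} formulates the problem. Sections~\ref{sec:uniform} and~\ref{sec:power} treat uniform power and power control. Section~\ref{sec:concl} concludes.

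\section{Definitions and Notation}\label{sec:defs}

\subsubsection{Asymptotic Notation}
Logarithms are natural. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they and the constants in $\mathcal O$, $\Omega$ and $\Theta$ depend only on $d$ and on the channel parameters $\alpha$ and $\beta$. A property holds a.a.s.\ if its probability tends to one as $n\to\infty$.

\subsubsection{Dyadic Cubes and Regular Placements}
On the unit torus $\mathcal T_d$, we write $\|x-y\|$ for the distance and $B(o,\rho)$ for the closed ball with center $o$ and radius $\rho$. The torus is partitioned into half-open dyadic cubes of side $2^{-j}$, which form \emph{generation} $j$. Each has $2^d$ children and mean population
\[
m_j\triangleq n2^{-jd}.
\]
For a power of two $w\ge1$, the \emph{$w$-mesh} of a cube is its partition into $w^d$ equal dyadic \emph{cells}.

\begin{defn}(Regular placement)
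A placement of $n$ nodes is regular if every dyadic cube of mean population $m\ge16\log n$ contains between $m/2$ and $2m$ nodes.
\end{defn}

There are at most $n$ such cubes. For independent uniform nodes, each violates the condition with probability at most $2e^{-m/8}\le2n^{-2}$ by Chernoff's bound. A random placement is therefore regular a.a.s.

\subsubsection{Routing and Expanders}
Any permutation of tokens on the grid $\{1,\dots,w\}^d$ can be carried out in $(2d-1)w$ steps, each of which swaps tokens along a matching~\cite{ACG}. By K\"onig's edge-coloring theorem, demands of maximum degree $h$ split into $h$ partial permutations. Appending one delivery step to each permutation gives the following.

\begin{fact}\label{fact:route}
Suppose each cell of a $w$-mesh is the origin of at most $h$ packets and the destination of at most $h$ packets. Then all packets can be delivered in $2dhw$ steps. In each step, a cell sends at most one packet and receives at most one, and every move is within a cell or between adjacent cells. The last move of each packet is within its destination cell.
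\end{fact}

For every $\lambda_0>0$ there is a $D_0$ such that, for every $N\ge1$, some $D_0$-regular multigraph on $N$ vertices has a normalized adjacency matrix of norm at most $\lambda_0$ on vectors with zero sum (see, e.g.,~\cite{HLW}; loops are allowed). We use this in the following form.

\begin{fact}\label{fact:vote}
There is a constant $D$ with the following property. Between any two sets whose sizes are powers of two with ratio at most $2^d$, there is a bipartite multigraph with degrees between $1$ and $D$, called a \emph{voting graph}, such that if a fraction $p\le1/4$ of either side is marked, then at most a fraction $2^{-d-1}p$ of the other side has half or more of its edges leading to marked vertices.
\end{fact}

\begin{IEEEproof}
Let $N$ be the larger size and $\lambda_0^2=2^{-d-5}$. Take the bipartite double cover of the multigraph above, and merge the vertices of one side in equal groups to obtain the smaller size. Let $p_v$ be the fraction of the edges at $v$ that lead to marked vertices. The mean of $(p_v-p)^2$ is at most $\lambda_0^2p$ before merging, and merging does not increase it. Hence $p_v\ge1/2$ for at most a fraction $16\lambda_0^2p$ of the vertices $v$.
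\end{IEEEproof}

\section{Problem Formulation}\label{sec:model}

\subsection{Network and Communication Models}

The nodes $1,\dots,n$ lie at distinct points $x_1,\dots,x_n$ of $\mathcal T_d$, where $d\ge2$. We use the interference-limited physical model~\cite{GK,VHG}, with path-loss exponent $\alpha>d$ and threshold $\beta>0$.
\begin{itemize}
\item A \emph{schedule} of length $T$ specifies, for each slot $t\le T$, a set $\mathcal S_t$ of transmitters and their powers $P_i(t)>0$. With \emph{uniform power} all powers are equal. With \emph{power control} they are arbitrary.
\item Each transmitter broadcasts one packet. A node $j\notin\mathcal S_t$ receives the packet of $i\in\mathcal S_t$ iff
\begin{equation}\label{eq:sir}
P_i(t)\|x_i-x_j\|^{-\alpha}\ge\beta\sum_{l\in\mathcal S_t\setminus\{i\}}P_l(t)\|x_l-x_j\|^{-\alpha}.
\end{equation}
\item The \emph{range} $R_i(t)$ of a transmission is the distance to its farthest receiver, or zero if it has none.
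\end{itemize}

\subsection{Average Consensus with Faulty Nodes}

Node $i$ holds a measurement $z_i\in[0,1]$, and $\bar z$ is the average of all $n$ measurements. A \emph{protocol} consists of a schedule and of update rules. These rules give each packet of a node, and its final estimate $y_i$, as functions of its measurement and of the packets it has received so far. The protocol may be designed with full knowledge of the placement.

An adversary who knows the protocol chooses a set $F$ of at most $f$ \emph{faulty} nodes. They transmit as scheduled, but the adversary chooses the contents of their packets. The other nodes are \emph{correct} and do not know $F$.

\subsection{Quantifying the Speed of Convergence}

As in~\cite{VHG}, we measure the error in the $\ell_1$ norm.

\begin{defn}(Resilient consensus time)
A protocol is \emph{$(f,\epsilon)$-resilient} if
\[
\frac1n\sum_{i\notin F}|y_i-\bar z|\le\epsilon
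\]
for all measurements, all $F$ with $|F|\le f$, and all behaviors of the faulty nodes. The least length of such a protocol is denoted by $T_{\mathrm u}(f,\epsilon)$ with uniform power and by $T_{\mathrm{pc}}(f,\epsilon)$ with power control.
\end{defn}

Faulty nodes can withhold their own measurements, so an error of order $f/n$ is unavoidable. Throughout, $n$ is sufficiently large, $f\ge0$ is an integer, and
\begin{equation}\label{eq:range}
2(f+1)/n\le\epsilon\le\epsilon_0,
\end{equation}
where $\epsilon_0=\epsilon_0(d,\alpha,\beta)>0$ is sufficiently small. We abbreviate
\[
K\triangleq\epsilon n,\qquad\Lambda\triangleq\log(1/\epsilon).
\]
Thus $K\ge2$, $f\le K/2$ and $1\le\Lambda\le\log n$.

\section{Convergence in Networks with Uniform Power}\label{sec:uniform}

\subsection{Limits Imposed by Interference}

We first bound what one slot can do. Except where uniform power is mentioned, the results of this subsection allow power control.

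\begin{prop}\label{prop:pack}
Let $N_0=1+3^\alpha/\beta$. The following hold in every slot, for every placement.
\begin{enumerate}
\item A node receives at most $N_0$ packets.
\item For $0<h\le\rho$, at most $C(\rho/h)^{d-1}$ transmitters in $B(o,\rho)$ have both a range of at least $h$ and a receiver outside $B(o,\rho)$.
\item With uniform power, $\sum_{i\in\mathcal S_t}R_i(t)^d\le C$.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
If a node receives $N$ packets, then (\ref{eq:sir}) for the weakest of them gives $N-1\le1/\beta$. This proves Claim 1.

Suppose a ball of radius $s$ contains $N$ transmitters of range at least $s$. Take the one with the least power, and let $R$ be its range. All the others are within distance $R+2s\le3R$ of its farthest receiver, so (\ref{eq:sir}) gives $N\le N_0$. Now group the transmitters in Claim 2 by their depth $\rho-\|x_i-o\|$. Group $0$ has depth less than $2h$, and group $l\ge1$ has depth in $[2^lh,2^{l+1}h)$. The members of group $l$ have range at least $2^lh$. If the group is nonempty, it lies in a shell that is covered by $C(\rho/2^lh)^{d-1}$ balls of radius $2^lh$. Since $d\ge2$, summing over $l$ proves Claim 2.

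With uniform power, suppose a point lies in $N$ of the balls $B(x_i,R_i(t))$ of positive radius. Take the transmitter with the largest range $R$ among them. Again the others are within $3R$ of its farthest receiver, so $N\le N_0$. Integrating over the torus proves Claim 3.
\end{IEEEproof}

A \emph{journey} is a sequence of receptions $i_0\to i_1\to\dots\to i_l$ in strictly increasing slots, where $l=0$ is allowed. It \emph{avoids} $F$ if none of its senders belongs to $F$.

\begin{prop}\label{prop:cut}
Consider an $(f,\epsilon)$-resilient protocol. If $|A|>8K$ and $|F|\le f$, then journeys that start in $A$ and avoid $F$ reach more than $n/2$ nodes.
\end{prop}

\begin{IEEEproof}
Let the nodes of $F$ send blank packets. Compare the run in which all measurements are $0$ with the run in which they are $1$ on $A$ and $0$ elsewhere. By induction on the slot, a node that has not been reached has the same information in both runs. If the claim fails, at least $n/2-f\ge n/4$ correct nodes give the same estimate in both. The two averages differ by more than $8\epsilon$, so the two mean errors add up to more than $2\epsilon$. This is a contradiction.
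\end{IEEEproof}

\begin{prop}\label{prop:lb}
For every placement, and with power control, the length $T$ of an $(f,\epsilon)$-resilient protocol satisfies
\[
T\ge c\left(\log n+f^{1/d}\Lambda^{1-1/d}+f^d/K^{d-1}\right).
\]
\end{prop}

\begin{IEEEproof}
Let $B(o,\rho_0)$ be a smallest ball containing at least $10K$ nodes, and let $A$ be the set of nodes in it. Covering by balls of radius $\rho_0/2$ shows that $B(o,\rho)$ contains at most $CK(\rho/\rho_0)^d$ nodes for $\rho\ge\rho_0$. Put $\lambda=\Lambda/(2d)$ and $\rho_1=\rho_0e^\lambda$. For small $\epsilon_0$ we have $\rho_1\ge2\rho_0$, and $B(o,\rho_1)$ contains at most $C\sqrt\epsilon\,n\le n/2$ nodes. Call a set $F$ \emph{confining} if all journeys from $A$ that avoid $F$ stay in $B(o,\rho_1)$. By Proposition~\ref{prop:cut}, every confining set has more than $f$ nodes.

\emph{A fixed cut.} Draw $\rho$ uniformly from $[\rho_0,2\rho_0]$. The nodes of $B(o,\rho)$ that ever have a receiver outside this ball form a confining set. Let $0<h\le1$. The expected number of nodes of $B(o,\rho)$ at depth less than $h\rho_0$ is at most $ChK$. By Proposition~\ref{prop:pack}, the confining set has at most $CTh^{1-d}$ other members. Hence
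\[
f<C_1\left(hK+Th^{1-d}\right)
\]
for a constant $C_1\ge1$. For $f\ge1$, the choice $h=f/(2C_1K)$ gives $T\ge cf^d/K^{d-1}$.

\emph{A moving cut.} We have $T\ge1$, since otherwise the empty set is confining. Let $\rho(t)=\rho_0e^{\lambda t/T}$. Let $F^*$ consist of the nodes that, in some slot $t$, transmit from $B(o,\rho(t-1))$ to a receiver outside $B(o,\rho(t))$. A journey from $A$ that avoids $F^*$ is inside $B(o,\rho(t))$ after slot $t$, so $F^*$ is confining. Apply Proposition~\ref{prop:pack} with $h=\rho(t)-\rho(t-1)$. Since $\rho(t)/h\le1+T/\lambda$, we get
\begin{equation}\label{eq:moving}
f<|F^*|\le CT(1+T/\Lambda)^{d-1}.
\end{equation}

\emph{The logarithmic term.} Each node can be reached from at most $U=(1+N_0)^T$ nodes. A random set of $\lceil10K\rceil$ nodes therefore reaches at most $11\epsilon Un$ nodes on average. Proposition~\ref{prop:cut} with $F=\emptyset$ gives $U>1/(22\epsilon)$. Next, delete from $A$ the at most $U|F^*|$ nodes from which $F^*$ can be reached. All journeys from the remaining nodes stay in $B(o,\rho_1)$, so at most $8K$ nodes remain. Thus $U|F^*|>K$. Multiplying the two inequalities gives $U^2|F^*|>n/22$. By (\ref{eq:moving}), this forces $T\ge c\log n$.

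In particular $T\ge c\Lambda$. So (\ref{eq:moving}) gives $f\le CT^d/\Lambda^{d-1}$, which is the remaining bound.
\end{IEEEproof}

With uniform power, links of different lengths compete for the same area. This strengthens the middle term.

\begin{prop}\label{prop:lbu}
For every regular placement, $T_{\mathrm u}(f,\epsilon)\ge cf^{1/d}\Lambda$.
\end{prop}

\begin{IEEEproof}
We may assume $\epsilon\ge n^{-1/2}$, since raising $\epsilon$ to this value preserves resilience and at most halves $\Lambda$. Put $\rho_1=1/16$ and $\rho_0=C\epsilon^{1/d}$, with $C$ large. By regularity, for every $o$ the ball $B(o,\rho_0)$ contains at least $10K$ nodes and $B(o,\rho_1)$ contains at most $n/2$ nodes. For small $\epsilon_0$ we have $\rho_0\le\rho_1/2$ and $\lambda\triangleq\log(\rho_1/\rho_0)\ge\Lambda/(2d)$.

Consider a resilient protocol of length $T$, and let $u_0=\lambda/(2T)$. For a transmission of node $i$ in slot $t$, put $u=R_i(t)/\|x_i-o\|$. Give the transmission weight $u$ if $u\ge u_0$, and weight zero otherwise. One hop increases $\log\max\{\|x-o\|,\rho_0\}$ by at most $u$, and a journey has at most $T$ hops. Hence every journey from $B(o,\rho_0)$ to the outside of $B(o,\rho_1)$ has weight at least $\lambda-Tu_0=\lambda/2$.

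If $o$ is uniform on the torus, a transmission of range $R$ has expected weight at most
\[
\int_{\|y\|\le R/u_0}\frac{R}{\|y\|}\,dy=CR^du_0^{1-d}.
\]
By Claim 3 of Proposition~\ref{prop:pack}, we can fix $o$ so that the whole schedule has weight at most $CTu_0^{1-d}$. A family of such journeys, no two of which share a transmission, then has at most $CTu_0^{1-d}/\lambda\le C(T/\Lambda)^d$ members.

Apply the max-flow min-cut theorem to the time-expanded network. It has a vertex $(i,t)$ for each node and time, and arcs $(i,t-1)\to(i,t)$ of infinite capacity. A transmission of $i$ in slot $t$ is an arc of capacity one from $(i,t-1)$ to a new vertex, which has arcs of infinite capacity to $(j,t)$ for all its receivers $j$. We obtain at most $C(T/\Lambda)^d$ transmissions that together meet every such journey. Taking their senders as $F$ in Proposition~\ref{prop:cut} shows that $f<C(T/\Lambda)^d$.
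\end{IEEEproof}

\subsection{A Protocol that Attains the Limits}\label{sub:protocol}

We use the usual spatial re-use schedule, as in~\cite{GK,VHG}.

\begin{fact}\label{fact:reuse}
The dyadic cells of any side $s$ can be given $\mathcal O(1)$ colors so that the following holds. Let each cell of one color activate at most one transmitter, where the transmitter and its intended receivers lie in that cell or in cells touching it. With equal powers, (\ref{eq:sir}) then holds at all intended receivers, even with $2\beta$ in place of $\beta$.
\end{fact}

Indeed, color the cells by their coordinates modulo a large power of two $L_0$. The signal is at least $(3\sqrt d\,s)^{-\alpha}$, and the interference is at most $C(L_0s)^{-\alpha}$ because $\alpha>d$. In particular, one step of Fact~\ref{fact:route} takes $\mathcal O(1)$ slots, even when all cubes of a generation work in parallel.

\subsubsection{Committees}
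With $D$ from Fact~\ref{fact:vote}, put
\[
\Gamma=2^{d+2}dD+2,\qquad\theta=\frac{1}{2^{d+3}\Gamma},\qquad K_*=\frac K{32}.
\]
Let $k_j$ be the least of the numbers $1,2,4,\dots$ such that
\begin{equation}\label{eq:k}
k_j>\frac f\theta\min\left\{1,(m_j/K_*)^{1-1/(2d)}\right\}.
\end{equation}
Then $k_{j+1}\le k_j\le2^dk_{j+1}$. Let $J$ be the largest integer such that $m_j\ge\max\{k_j,16\log n\}$ for all $j\le J$. For small $\epsilon_0$ we have $J\ge0$. For $j\le J$, let $w_j$ be the largest power of two such that
\begin{equation}\label{eq:w}
w_j\le\min\left\{k_j^{1/d},\ \frac{m_j}{k_j},\ \Big(\frac{m_j}{16\log n}\Big)^{1/d}\right\}.
\end{equation}
Then $w_j\ge1$, and $w_{j+1}\ge2^{-d}w_j$ for $j<J$.

Each cube $Q$ of generation $j\le J$ has a committee of $k_j$ \emph{seats}. Each cell of its $w_j$-mesh gets $k_j/w_j^d$ of them, and they are hosted by nodes of that cell. In a regular placement, this can be done with at most two seats of each generation per node. The committee of $Q$ is joined to the committee of each child by a voting graph.

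\subsubsection{Stages}
For $j<J$, \emph{stage $j$} sends one packet along every edge of the voting graphs between generations $j$ and $j+1$, either all upward or all downward. Write $\sigma_j=k_j/m_j^{1-1/d}$.

\begin{prop}\label{prop:stage}
In a regular placement, stage $j$ can be carried out with uniform power in
\begin{equation}\label{eq:stage}
\mathcal O\left(k_j^{1/d}+\sigma_j^d+\sigma_j\log^{1-1/d}n\right)
\end{equation}
slots. Each packet stays in its cube of generation $j$, and each node relays at most $\Gamma-2$ packets.
\end{prop}

\begin{IEEEproof}
In each cube of generation $j$, use the $w$-mesh with $w=\min\{w_j,2w_{j+1}\}\ge cw_j$. The seats of both generations are spread evenly over its cells. So Fact~\ref{fact:route} applies with $h=2^dDk_j/w^d$, and the stage takes $\mathcal O(k_j/w_j^{d-1})$ slots. Substituting the three terms of (\ref{eq:w}) gives (\ref{eq:stage}).

Since $k_jw\le m_j$, a cell receives at most $2dhw\le2^{d+1}dDm_j/w^d$ packets. It contains at least $m_j/(2w^d)$ nodes. If they take turns as relays, each relays at most $2^{d+2}dD$ packets.
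\end{IEEEproof}

\subsubsection{Update Rules}
Let $n(Q)$ be the number of nodes in $Q$. To \emph{clip} a value to an interval is to replace it by the nearest point of the interval. Malformed packets are read as zero.
\begin{enumerate}
\item In each cube of generation $J$, the nodes broadcast their measurements in turn. Each seat clips them to $[0,1]$ and stores their sum.
\item For $j=J-1,\dots,0$, run stage $j$ upward. For each child $Q'$, a seat of $Q$ takes a median of the values received from $Q'$ and clips it to $[0,n(Q')]$. It stores the sum of these $2^d$ numbers.
\item For $j=0,\dots,J-1$, run stage $j$ downward. Each seat of generation $j+1$ stores a median of the values it receives.
\item In each cube of generation $J$, the seats broadcast in turn. Each node takes a median, divides it by $n$, and clips the result to $[0,1]$.
\end{enumerate}

\begin{prop}\label{prop:ub}
For every regular placement, this protocol is $(f,\epsilon)$-resilient and has length $\mathcal O(\log n+f^{1/d}\Lambda+f^d/K^{d-1})$.
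\end{prop}

\begin{IEEEproof}
\emph{Lost cubes.} Let $g(Q)$ be the number of faulty nodes in $Q$. Call a cube of generation $j\le J$ \emph{lost} if $g(Q)\ge\theta k_j$. By (\ref{eq:k}), no cube with $m_j\ge K_*$ is lost. If $m_j<K_*$, at most $(K_*/m_j)^{1-1/(2d)}$ cubes of generation $j$ are lost. The number $L$ of nodes that lie in some lost cube thus satisfies
\begin{equation}\label{eq:lost}
L\le\sum_{j:\,m_j<K_*}2K_*(m_j/K_*)^{1/(2d)}\le8K_*=K/4.
\end{equation}

\emph{The upward pass.} Let $S(Q)$ be the sum of the measurements in $Q$. Let $E(Q)$ count the nodes of $Q$ that are faulty or lie in a lost cube contained in $Q$. Call a seat of $Q$ \emph{bad} if its host is faulty or its value differs from $S(Q)$ by more than $E(Q)$. We claim that
\begin{equation}\label{eq:bad}
\text{a cube $Q$ that is not lost has at most $2\Gamma g(Q)$ bad seats.}
\end{equation}
Note that this number is less than a quarter of the committee. In generation $J$, only seats with faulty hosts are bad, so (\ref{eq:bad}) holds.

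Let $Q$ have generation $j<J$. At most $\Gamma g(Q)$ of its seats have a faulty host or receive a packet through a faulty relay. Consider the other seats. A lost child $Q'$ contributes an error of at most $n(Q')=E(Q')$, by clipping. Any other child $Q'$ contributes an error of at most $E(Q')$, unless half or more of the seat's edges to $Q'$ lead to bad seats. By induction and Fact~\ref{fact:vote}, the number of seats for which this happens is at most
\[
2^{-d-1}\,\frac{2\Gamma g(Q')}{k_{j+1}}\,k_j\le\Gamma g(Q').
\]
Both $g(Q)$ and $E(Q)$ are the sums of the corresponding quantities over the children. This proves (\ref{eq:bad}).

\emph{The downward pass.} Now call a seat bad if its host is faulty or its value lies outside
\[
I=[\,n\bar z-L-f,\ n\bar z+L+f\,].
\]
The torus itself is not lost, so at most a quarter of its seats are bad. Suppose that $Q$, of generation $j<J$, is not lost and that at most a quarter of its seats are bad. In each child, the fraction of bad seats is then at most
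\[
2^{-d-3}+\Gamma g(Q)/k_{j+1}\le2^{-d-3}+2^d\Gamma\theta\le1/4.
\]
Hence every correct node outside the lost cubes obtains a median in $I$, and its error is at most $(L+f)/n$. Every other correct node has error at most one. By (\ref{eq:lost}), the errors add up to at most $2L+f\le K$.

\emph{The length.} By (\ref{eq:k}),
\[
\sigma_j\le m_j^{-(1-1/d)}+\frac{Cf}{K^{1-1/d}}\min\left\{(K_*/m_j)^{1-1/d},\ (m_j/K_*)^{1/(2d)}\right\}.
\]
Thus $\sum_{j\le J}\sigma_j\le C(1+f/K^{1-1/d})$, and Young's inequality gives
\begin{equation}\label{eq:sum}
\sum_{j\le J}\left(\sigma_j^d+\sigma_j\log^{1-1/d}n\right)=\mathcal O\left(\log n+f^d/K^{d-1}\right).
\end{equation}
There are $\mathcal O(\Lambda)$ generations with $m_j\ge K_*$, and the right side of (\ref{eq:k}) decreases geometrically after them. Therefore $\sum_{j\le J}k_j^{1/d}=\mathcal O(\log n+f^{1/d}\Lambda)$. This accounts for all stages.

Steps 1 and 4 take $\mathcal O(m_J)$ slots by Fact~\ref{fact:reuse}. By the definition of $J$, either $m_J\le C\log n$ or $m_J\le2^dk_J$. In the second case $m_J\le C\sigma_J^d$, which is covered by (\ref{eq:sum}).
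\end{IEEEproof}

\subsection{Rate of Convergence}

\subsubsection{Resilient Consensus Time}
Propositions~\ref{prop:lb}, \ref{prop:lbu} and~\ref{prop:ub} give the first main result.

\begin{thm}\label{thm:uniform}
Let $d\ge2$, $\alpha>d$ and $\beta>0$. For every regular placement, and hence a.a.s.\ for a uniformly random one,
\[
T_{\mathrm u}(f,\epsilon)=\Theta\left(\log n+f^{1/d}\log\frac1\epsilon+\frac{f^d}{(\epsilon n)^{d-1}}\right)
\]
simultaneously for all $f$ and $\epsilon$ that satisfy (\ref{eq:range}).
\end{thm}

For fixed $\epsilon$ there are three regimes. Up to $\log^dn$ faults cost only a constant factor over the fault-free time. For $\log^dn\le f\le n^{d/(d+1)}$, the time is $\Theta(f^{1/d})$. Beyond that, distinct relays become scarce and the time is $\Theta(f^d/n^{d-1})$.

\subsubsection{Choice of Communication Range}
In the middle regime, the top stage of our protocol uses cells of side $\Theta(f^{-1/d})$. No fast protocol can avoid this scale, even by combining much shorter and much longer links.

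\begin{cor}\label{cor:range}
Fix $\epsilon\le\epsilon_0$ and $C'>0$. There are constants $a,a'>0$ such that the following holds for large $n$, every regular placement, and $\log^dn\le f\le n^{d/(d+1)}$. In any $(f,\epsilon)$-resilient protocol of length $T\le C'f^{1/d}$, with or without power control, more than $f/2$ nodes make a transmission whose range is between $af^{-1/d}$ and $a'f^{-1/d}$.
\end{cor}

\begin{IEEEproof}
Take any center $o$ and the radii $\rho_0,\rho_1$ from the proof of Proposition~\ref{prop:lbu}. Form the moving cut $F^*$ with $\rho(t)=\rho_0+(\rho_1-\rho_0)t/T$. As before, $|F^*|>f$. Every transmission that defines $F^*$ has range at least $1/(32T)\ge af^{-1/d}$, where $a=1/(32C')$. By Proposition~\ref{prop:pack}, at most $CT(f^{1/d}/a')^{d-1}$ of them have range at least $a'f^{-1/d}$. For large $a'$ this number is at most $f/2$.
\end{IEEEproof}

\section{Convergence in Networks with Power Control}\label{sec:power}

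\subsection{Forming Links of All Lengths Concurrently}

The term $f^{1/d}\Lambda$ arises because the top $\mathcal O(\Lambda)$ stages run one after another. We now replace them by node-disjoint trees, and run all generations of these trees in a pipeline. The obstacle is that a long link silences the much shorter links near its endpoints. We choose the endpoints at random, so that no chain of dependent transmissions is silenced too often.

\begin{prop}\label{prop:trees}
There is a constant $C_*\ge16$ with the following property. Let the placement be regular, let $k$ be a power of two, and let $j_*\ge1$ satisfy
\begin{equation}\label{eq:jstar}
m_{j_*}\ge C_*\max\{K,\ k^{1+1/d},\ k\log n\}.
\end{equation}
Let $w$ be the largest power of two not exceeding $\max\{1,(k/\Lambda)^{1/d}\}$, and let $H=k/w^d$. Then there are $k$ node-disjoint rooted trees such that:
\begin{enumerate}
\item Each tree has one leaf in each cube of generation $j_*$. Each cell of the $w$-mesh of such a cube contains $H$ leaves in all.
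\item A schedule with power control, of length $\mathcal O(\log n+k^{1/d}\Lambda^{1-1/d})$, serves every edge once in the direction away from the root, and after its parent edge.
\item Every slot remains feasible when all its links are reversed.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
Note that $H\le2^d\Lambda$ and $j_*\le\Lambda$. The cells of the $w$-meshes of generation $j$ will be called cells of \emph{level} $j$. Their side is $s_j=2^{-j}/w$. We put
\[
\tau=\frac{\alpha+d}2,\qquad\delta=\frac{\alpha-d}{4\alpha},
\]
and let $M\ge2$ be a large constant integer.

\emph{Step 1: The trees.} We first build the trees from virtual vertices, called \emph{stations}. Divide the trees into $H$ batches of $w^d$ trees, and index the trees of a batch by $q\in\{1,\dots,w\}^d$. In each cube of generation $j\le j_*$, a tree with index $q$ has a \emph{junction} station in cell $q$. The junction of generation $0$ is the root, and those of generation $j_*$ are the leaves.

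Fix a batch and a cube $Q$ of generation $j<j_*$. We must connect each junction of $Q$ to the junctions of the same tree in the children of $Q$. Each level-$j$ cell of $Q$ is the origin of $2^d$ of these connections and the destination of $2^d$. Fact~\ref{fact:route} routes them in one \emph{phase} of $2^{d+1}dw$ steps. Call each move a \emph{task} of level $j$, belonging to the cell from which it starts. The last task of a route ends at a junction. Every other task ends at a new station in the receiving cell. The tasks are the edges of the trees. The level of a station is the level of its cell, so a station of level $i$ is an endpoint of at most $2^d+1$ tasks, all of level $i-1$ or $i$.

Let batch $b$ pass through level $j$ in phase $b+j$. This gives a nominal timetable of
\[
N=\mathcal O((H+j_*)w)=\mathcal O\left(\Lambda+k^{1/d}\Lambda^{1-1/d}\right)
\]
steps, in each of which a cell has at most one task. A task has at most two \emph{predecessors}: its parent edge and the preceding task of its cell. Both come earlier in the timetable.

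\emph{Step 2: The hosts.} Each cell has at most $CHw$ stations of its own level. For a station of level $i$, put $l=j_*-i$ and divide its cell into dyadic subcubes of side
\[
s_i2^{-\lceil l/2\rceil}=s_{j_*}2^{\lfloor l/2\rfloor}.
\]
Give the station a \emph{pool} consisting of one node from each subcube.

All pools can be made disjoint. To see this, fill them in order of increasing $l$. By (\ref{eq:jstar}), a cell of level $j_*$ has mean population at least $C_*\max\{Hw,\log n\}$. So a subcube with index $l$ contains at least $\frac12C_*Hw2^{d\lfloor l/2\rfloor}$ nodes. The pools with indices $l'\le l$ need at most
\[
\sum_{l'\le l}CHw\,2^{d(\lfloor l/2\rfloor-\lfloor l'/2\rfloor)}\le4CHw\,2^{d\lfloor l/2\rfloor}
\]
of them, which is fewer if $C_*$ is large. Choose the host of each station uniformly from its pool, independently of all others. The resulting trees are node-disjoint and satisfy Claim 1. In particular, there are at most $n$ tasks.

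\emph{Step 3: The schedule.} The schedule runs in \emph{rounds}. A task is \emph{ready} in a round if it was not executed earlier and all its predecessors were. In each round we consider the levels in increasing order. A cell of level $j$ is \emph{blocked} if some task of a level $i\le j-M$ is executed in this round and has an endpoint within distance $s_i2^{-\delta(j-i)}$ of the cell. Every ready task whose cell is not blocked is executed. Each cell has at most one ready task.

A round has $\mathcal O(1)$ slots, one for each pair consisting of a residue of the level modulo $M$ and a color from Fact~\ref{fact:reuse}. Tasks of level $j$ use power $s_j^\tau$, so their received signal is at least $cs_j^{\tau-\alpha}$. By Fact~\ref{fact:reuse}, the interference from the same level is at most $1/(2\beta)$ times the signal.

Consider two levels $i<j$ that share a slot, and put $l=j-i\ge M$. For large $M$, the blocking rule keeps the active endpoints of the two levels at a distance of at least
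\[
\Delta=\tfrac12s_i2^{-\delta l}\in[s_j,s_i].
\]
Each level has at most one active transmitter per cell. The interference from level $j$ at a receiver of level $i$ is therefore at most
\[
Cs_j^{\tau-d}\Delta^{d-\alpha}\le Cs_i^{\tau-\alpha}\,2^{-l(\tau-d)+\delta l(\alpha-d)}\le Cs_i^{\tau-\alpha}\,2^{-l(\alpha-d)/4}.
\]
The interference from level $i$ at a receiver of level $j$ is at most
\[
Cs_i^{\tau}\Delta^{-\alpha}\le Cs_j^{\tau-\alpha}\,2^{-l(\alpha-\tau)+\delta l\alpha}=Cs_j^{\tau-\alpha}\,2^{-l(\alpha-d)/4}.
\]
Summing over $l\ge M$, with $M$ large, the other levels contribute at most $1/(2\beta)$ times the signal. So (\ref{eq:sir}) holds. These estimates treat the two endpoints of a link alike, which proves Claim 3.

\emph{Step 4: The number of rounds.} Let $T'=2N+2+\lceil2\log n\rceil$, and suppose that some task is still unexecuted at the start of round $T'$. The earliest such task in the timetable, say $e_{T'}$, is ready in that round. Given a task $e_t$ that is ready in round $t>1$, define $e_{t-1}$ as follows. If $e_t$ was also ready in round $t-1$, then its cell was blocked in that round, and we put $e_{t-1}=e_t$. Otherwise let $e_{t-1}$ be a predecessor of $e_t$ that was executed in round $t-1$. The second case occurs at most $N$ times. Hence the cell of $e_t$ is blocked in round $t$ for at least $T'/2$ values of $t$. There are at most $n3^{T'}$ candidates for the sequence $(e_t)$.

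Fix one candidate in advance, and let $q_t$ and $j(t)$ be the cell and the level of $e_t$. For a station $v$, let $Y_v=1$ if, in some round $t\le T'$, the host of $v$ is an endpoint that blocks $q_t$. Let $Y_v=0$ otherwise. The number of blocked rounds is at most $(2^d+1)\sum_vY_v$.

The execution times of the tasks of levels up to $i$ depend only on the hosts of stations of levels up to $i-M+1<i$. Conditionally on all hosts of levels below $i$, the rounds in which each level-$i$ station is active are thus fixed. The variables $Y_v$ of level $i$ are then independent, since each depends only on its own host.

In round $t$, only $\mathcal O(1)$ executed tasks of a given level $i'\le j(t)-M$ are close enough to be able to block $q_t$. To do so, an endpoint must fall in a fixed set of diameter at most $Cs_{i'}2^{-\delta(j(t)-i')}$. Since $\delta<1/2$ and $j(t)<j_*$, the subcubes that define its pool have side at most $s_{i'}2^{-\delta(j(t)-i')}$. So this event has conditional probability at most $C2^{-\delta d(j(t)-i')}$. The conditional means of the $Y_v$ of level $i$ therefore add up to at most a deterministic number $p_i$, where
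\[
\sum_ip_i\le CT'2^{-\delta dM}
\]
and $C$ does not depend on $M$. Conditioning on one level after another gives, for $\kappa>0$,
\[
\mathbb E\exp\Big(\kappa\sum_vY_v\Big)\le\exp\left(Ce^\kappa2^{-\delta dM}T'\right).
\]
Take $\kappa=6(2^d+1)$, and then $M$ so large that the right side is at most $e^{T'}$. By Markov's inequality, the candidate has $T'/2$ or more blocked rounds with probability at most $e^{-2T'}$. Since $n3^{T'}e^{-2T'}<1$, some choice of hosts completes all tasks within $T'$ rounds. We fix such a choice. As $\Lambda\le\log n$, this proves Claim 2.
\end{IEEEproof}

The randomness serves only to show that a good schedule exists. The adversary may know the schedule that is chosen.

\subsection{Rate of Convergence with Power Control}

\subsubsection{Resilient Consensus Time}
We can now match Proposition~\ref{prop:lb}.

\begin{thm}\label{thm:power}
Let $d\ge2$, $\alpha>d$ and $\beta>0$. For every regular placement, and hence a.a.s.\ for a uniformly random one,
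\[
T_{\mathrm{pc}}(f,\epsilon)=\Theta\left(\log n+f^{1/d}\log^{1-1/d}\frac1\epsilon+\frac{f^d}{(\epsilon n)^{d-1}}\right)
\]
simultaneously for all $f$ and $\epsilon$ that satisfy (\ref{eq:range}). The lower bound holds for every placement.
\end{thm}

\begin{IEEEproof}
The lower bound is Proposition~\ref{prop:lb}. For the upper bound, keep the notation of Section~\ref{sub:protocol} and let $k=k_0=\mathcal O(f+1)$. Let $j_*$ be the largest positive integer satisfying (\ref{eq:jstar}). If there is none, put $j_*=0$ and leave the protocol unchanged.

Suppose $j_*\ge1$. Then $j_*\le J$, $k_{j_*}=k$ and $w_{j_*}\ge w$. So each cell of level $j_*$ contains $H$ seats of generation $j_*$, and we match them with its $H$ leaves. We modify the protocol as follows. The upward pass stops at generation $j_*$, and each seat hands its value to its leaf. The schedule of Proposition~\ref{prop:trees} is run backward in time, with all links reversed, so that each root obtains the sum over its leaves. It is then run forward to return this sum to the leaves, which hand it to their seats. The downward pass resumes from generation $j_*$. By Fact~\ref{fact:reuse}, the hand-overs take $\mathcal O(H)=\mathcal O(\log n)$ slots.

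Call a tree \emph{clean} if it contains no faulty node and none of its seats is bad after the upward pass. No cube of generation $j_*$ or less is lost. By (\ref{eq:bad}) and the disjointness of the trees, at most
\[
f+2\Gamma f\le3\Gamma\theta k\le k/4
\]
trees are not clean. A clean tree returns a value in $I$ to all its seats. In every cube of generation $j_*$, at most a quarter of the seats are therefore bad when the downward pass resumes. Resilience now follows as in Proposition~\ref{prop:ub}.

It remains to bound the length of the stages $j\ge j_*$. By (\ref{eq:stage}) and (\ref{eq:sum}), we need only consider $\sum_{j_*\le j\le J}k_j^{1/d}$. The term $j=j_*$ and the terms with $m_j<C_*K$ contribute $\mathcal O(\log n+f^{1/d})$. For each other term, $k_j=k$, and either $m_j<C_*k^{1+1/d}$ or $m_j<C_*k\log n$. In the first case $k^{1/d}\le C\sigma_j^d$, and in the second $k^{1/d}\le C\sigma_j\log^{1-1/d}n$. These terms are thus covered by (\ref{eq:sum}). Adding the length from Proposition~\ref{prop:trees} completes the proof.
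\end{IEEEproof}

\subsubsection{Accuracy at Every Node}
The mean error permits a small fraction of the correct nodes to be wrong. This allowance is what makes a time sublinear in $f$ possible.

\begin{cor}\label{cor:every}
Under the assumptions of Theorem~\ref{thm:uniform}, suppose that $|y_i-\bar z|\le\epsilon$ is required at every correct node. The least length of a protocol is then $\Theta(\log n+f+f^{1/d}\log(1/\epsilon))$ with uniform power and $\Theta(\log n+f)$ with power control.
\end{cor}

\begin{IEEEproof}
Such a protocol is $(f,\epsilon)$-resilient, so the earlier lower bounds apply. Moreover, a node hears at most $N_0T$ others. If $N_0T\le f$, all of them can send blank packets, and the node learns nothing about the other measurements. Hence $T>f/N_0$.

Conversely, when the downward pass of either protocol begins, there is a committee of $k_0=\mathcal O(f+1)$ seats of which at most a quarter are bad. Let these seats transmit one at a time to the whole network. Every correct node then obtains a median in $I$, and $(L+f)/n\le\epsilon$. Finally, $f^d/K^{d-1}\le f$ and $f^{1/d}\Lambda^{1-1/d}\le f+\log n$.
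\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

We found the order of the shortest time in which a random interference-limited network of dimension $d\ge2$ can compute an average despite $f$ faulty nodes. The optimum is over all topologies, fixed schedules and update rules. Long links give little or no benefit to the fault-free iteration of~\cite{VHG} in these dimensions. Once robustness is required, there is a wide regime in which links of the specific length $f^{-1/d}$ are indispensable, and in which the time is of order $f^{1/d}$. Power control reduces the time by at most a factor of order $\log^{1/d}(1/\epsilon)$, and this factor is attained when the middle term dominates.

The lower bounds let the faults depend on the schedule, so they do not cover secret random schedules. They also do not cover schedules that depend on the data, or receivers that compute from superposed signals. The protocols assume a known placement and faulty nodes that do not jam. Removing these restrictions, and treating $d=1$, are left open.

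\end{document}
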